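\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\jx}{\langle x\rangle}

\title{A convexity proof of the Zakai limit of replicator-mutator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pathiraja and Wacker linked evolutionary dynamics to stochastic filtering through a limit theorem: an unnormalised replicator-mutator equation driven by piecewise linear observations converges to a modified Zakai equation, even if the observation function is unbounded. This manuscript gives a short pathwise proof. The solution is a convex function of the observation path, so an upper bound for it is automatically a Lipschitz estimate, and one explicit supermartingale supplies the bound. We obtain convergence in $p$th mean, uniformly in time, under an explicit restriction on the parameters, and almost sure convergence without this restriction. We also correct three details of the printed statement, among them an It\^o correction term.
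\end{abstract}

\tableofcontents

\section{Introduction}

Selection reweights a population by fitness in the way that Bayes' rule reweights a prior by likelihood \cite{Sha09,Har09}. The main result of Pathiraja and Wacker \cite[Theorem 3.1]{PW24} turns this analogy into a limit theorem in continuous time. We recall the two equations involved and then describe a simpler route from one to the other.

\subsection{Replicator-mutator equations}

In a replicator-mutator model, traits $x\in\R^m$ mutate by diffusion and reproduce at a rate given by their fitness. The unnormalised equation studied in \cite{PW24} is
\begin{equation}\label{eq:CK}
\partial_t\mu^d_t=\underbrace{\cL^*\mu^d_t}_{\text{mutation}}+\underbrace{\Big(-\frac r2\,h^\top\Xi^{-1}h+(r-s)\,h^\top\Xi^{-1}\dot Z^d_t\Big)\mu^d_t}_{\text{replication}},\qquad r>0,\ s<r. \tag{$\mathbf{CK}_d$}
\end{equation}
Here $\cL^*\mu=\frac12\nabla\cdot(\Sigma\nabla\mu)-\nabla\cdot(g\mu)$, the map $h:\R^m\to\R^n$ assigns a feature to each trait, and $Z^d$ is a piecewise linear data path with $d$ pieces.

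\subsection{Stochastic filtering and robustness}

In filtering, a signal $dX_t=g(X_t)\,dt+\Sigma^{1/2}dW_t$ is observed through $dZ_t=h(X_t)\,dt+\Xi^{1/2}dB_t$. When $Z^d$ approximates $Z$, the expected limit of \eqref{eq:CK} is the Stratonovich equation
\begin{equation}\label{eq:ZK}
dq_t=\cL^*q_t\,dt-\frac r2\,h^\top\Xi^{-1}h\,q_t\,dt+(r-s)\,q_t\,h^\top\Xi^{-1}\circ dZ_t. \tag{$\mathbf{ZK}$}
\end{equation}
For $r=1$, $s=0$ this is the Zakai equation for the unnormalised filtering density.

Convergence for bounded scalar $h$ is due to Hu, Kallianpur and Xiong \cite{HKX02}, whose method \cite{PW24} extends to vector valued Lipschitz $h$. Almost sure approximation theorems for equations with bounded smooth coefficients appear in \cite{BF95,GS12}. Well-posedness with unbounded coefficients is studied in e.g.\ \cite{BBH83,SZY26}.

The work closest to our method is Clark's robust filtering \cite{Cla78,CC05}, in which conditional expectations are shown to be locally Lipschitz in the observation path; see also \cite{Dav80} and the rough path extensions \cite{CDFO13,BFLZ25}. Clark integrates by parts against the semimartingale $h(X)$. Its drift contains $\nabla^2h$, whose growth is unrestricted in \cite{PW24}, so this argument does not apply directly.

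\subsection{Main contributions}

Our contribution is a new proof of the following result.

\begin{thm*}[Informal Theorem \ref{thm:main}]
If $g,h$ are $C^2$ and Lipschitz, then $\sup_{t\le T}|\mu^d_t(x)-q_t(x)|\to0$ almost surely. The convergence also holds in $p$th mean if $\sqrt p\,(r-s)KT<1$, for an explicit constant $K$.
\end{thm*}

The proof rests on two observations about the solution as a function of the observation path.
\begin{itemize}
\item It is bounded by the exponential of a quadratic in the H\"older norm of the path (Lemma \ref{lem:bound}).
\item It is convex, so the same bound controls its Lipschitz constant (Lemma \ref{lem:lip}).
\end{itemize}
The approximations are therefore Cauchy path by path, and the bound is also the majorant for dominated convergence. The table lists what this replaces.

\begin{center}
\begin{tabularx}{\textwidth}{|X|X|}
\hline
\textbf{Proof in \cite{PW24}} & \textbf{Present proof}\\ \hline
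Kunita's representation formula for stochastic PDEs & Ordinary Feynman-Kac formula\\ \hline
Nested H\"older inequalities, two exponential moment estimates and a lemma on increasing processes & One supermartingale\\ \hline
Cell by cell moment comparison of a stochastic integral with its approximation & Convexity\\ \hline
Estimates at fixed $t$ & Deterministic estimates, uniform in $t$\\ \hline
\end{tabularx}
\end{center}

Several of the devices are borrowed. Removing a time integral by solving an auxiliary heat equation is the It\^o-Tanaka trick \cite{FGP10}, and a related exponential transform is used in \cite{HL15}. The limit is identified through the robust equation of Clark and Davis. That locally bounded convex functions are locally Lipschitz is a textbook fact. No result of \cite{PW24} or of the filtering literature is assumed; the routine facts on representation and uniqueness are proved in the appendix. The printed statement of \cite[Theorem 3.1]{PW24} needs three corrections, which we justify in Section \ref{sec:filt}.

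\subsection{Notation}

\begin{itemize}
\item[] $\kappa=r-s$, \ $\jx=(1+|x|^2)^{1/2}$, \ $(u,\phi)=\int u\phi\,dx$, and $|\Sigma|$ is the operator norm.
\item[] $\cD=\frac12\nabla\cdot(\Sigma\nabla)$ and $\cA=\cD+g\cdot\nabla-\frac r2h^\top\Xi^{-1}h$.
\item[] $L_g$ and $L_h$ are the Lipschitz constants of $g$ and $\Xi^{-1/2}h$, and $K=5L_h\sqrt{m|\Sigma|}\,e^{L_gT}$.
\item[] $\|y\|=\sup_{0\le v<t\le T}|y_t-y_v|\big/\big(\frac{t-v}T\big)^{1/4}$ for paths $y:[0,T]\to\R^n$ with $y_0=0$.
\item[] $\cY$ is the vector space of such paths that are continuous and piecewise linear.
\item[] $C$ denotes constants depending only on $g,h,\Sigma,\Xi,T$ and the initial density $f$.
\end{itemize}
A \emph{solution} of an evolution equation is a continuous function $u$ on $[0,T]\times\R^m$ with $u_0=f$ that satisfies the equation against test functions in $C^2_c$, and for which $e^{-\lambda\jx}u\in L^2([0,T]\times\R^m)$ for some $\lambda$. This growth condition admits both bounded and square integrable functions. A solution of \eqref{eq:ZK} must also be adapted, and $\lambda$ may be random.

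\section{The replicator-mutator equation as a function of the path}\label{sec:path}

Let the coefficients be as in Theorem \ref{thm:main}. Multiplying $h$, $Z$ and $Z^d$ by $\Xi^{-1/2}$ reduces everything to $\Xi=I$, which we assume in this section and in all proofs. For $y\in\cY$ consider
\begin{equation}\label{eq:pde}
\partial_tu_t=\cA^*u_t+(h\cdot\dot y_t)\,u_t,\qquad u_0=f.
\end{equation}
The choice $y=\kappa Z^d$ gives \eqref{eq:CK}. On an auxiliary probability space with measure $\mathbb Q$, let
\[
d\xi_v=-g(\xi_v)\,dv+\Sigma^{1/2}dW_v,\qquad \xi_0=x.
\]
The solution of \eqref{eq:pde} is given by the Feynman-Kac formula (Lemma \ref{lem:FK}),
\begin{equation}\label{eq:FK}
u^y_t(x)=\EQ\big[F\,e^{J(y)}\big],\qquad J(y)=\int_0^th(\xi_v)\cdot\dot y_{t-v}\,dv,
\end{equation}
where $F=f(\xi_t)\exp\big(-\int_0^t(\nabla\cdot g+\frac r2|h|^2)(\xi_v)\,dv\big)$. The weight $F$ does not depend on $y$ and satisfies $0\le F\le C$. The following bound is the central estimate; it is proved in Section \ref{sec:pfbound}.

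\begin{lemma}\label{lem:bound}
\textbf{A priori bound.} For $y\in\cY$ with $\|y\|\le R$, $t\le T$ and $x\in\R^m$,
\[
0\le u^y_t(x)\le\Gamma_x(R):=C\exp\Big(C\jx R+\tfrac12K^2TR^2\Big).
\]
\end{lemma}

Since $J$ is linear, $u^y_t(x)$ is convex in $y$. This gives the next lemma, proved in Section \ref{sec:pflip}.

\begin{lemma}\label{lem:lip}
\textbf{Lipschitz dependence.} For $y,y'\in\cY$ with $\|y\|,\|y'\|\le R$ and $x\in\R^m$,
\[
\sup_{t\le T}|u^y_t(x)-u^{y'}_t(x)|\le\Gamma_x(R+1)\,\|y-y'\|.
\]
\end{lemma}

Finally, testing \eqref{eq:pde} against $e^{-h\cdot y_t}\phi$ removes the derivative of the path (Lemma \ref{lem:unique}). The result is the robust equation
\begin{equation}\label{eq:robust}
(u_t,e^{-h\cdot y_t}\phi)=(f,\phi)+\int_0^t\big(u_v,\cA(e^{-h\cdot y_v}\phi)\big)\,dv,\qquad\phi\in C^2_c,
\end{equation}
which makes sense for every continuous $y$ with $y_0=0$.

\section{Piecewise linear observations and the modified Zakai equation}\label{sec:filt}

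As in \cite{PW24}, the signal is a fixed continuous path $x^*$ and $\E$ averages over the observation noise $B$. Let $B^d$ be the linear interpolation of $B$ on the grid $t_i=iT/d$. The paths $Z$ and $Z^d$ start at $0$ and satisfy
\[
dZ_t=h(x^*_t)\,dt+\Xi^{1/2}dB_t,\qquad \dot Z^d_t=h(x^*_{t_i})+\Xi^{1/2}\dot B^d_t\quad\text{on }[t_i,t_{i+1}).
\]
We use the augmented filtration of $B$ and understand \eqref{eq:ZK} through its It\^o form,
\begin{equation}\label{eq:ito}
dq_t=\cL^*q_t\,dt+\frac{\kappa^2-r}2\,h^\top\Xi^{-1}h\,q_t\,dt+\kappa\,q_t\,h^\top\Xi^{-1}dZ_t.
\end{equation}
The main theorem is proved in Section \ref{sec:pfmain}.

\begin{theorem}\label{thm:main}
Let $g:\R^m\to\R^m$ and $h:\R^m\to\R^n$ be $C^2$ and globally Lipschitz, let $\Sigma,\Xi$ be positive definite, and let $f$ be a bounded continuous probability density. Let $T>0$, $r>0$ and $s<r$. Then \eqref{eq:CK} and \eqref{eq:ZK} have unique solutions $\mu^d$ and $q$, and almost surely $\mu^d\to q$ uniformly on compact subsets of $[0,T]\times\R^m$. If moreover $p\ge1$ and
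\begin{equation}\label{eq:small}
\sqrt p\,(r-s)\,KT<1,
\end{equation}
then
\begin{equation}\label{eq:Lp}
\lim_{d\to\infty}\E\Big[\sup_{0\le t\le T}|\mu^d_t(x)-q_t(x)|^p\Big]=0\qquad\text{for every }x\in\R^m.
\end{equation}
For $r=1$, $s=0$, the limit solves the classical Zakai equation $dq_t=\cL^*q_t\,dt+q_th^\top\Xi^{-1}dZ_t$.
\end{theorem}

Equations \eqref{eq:CK} and \eqref{eq:ZK} are exactly the two equations compared in the proof in \cite[Section 5.3]{PW24}. The statement printed there differs from Theorem \ref{thm:main} in three details, none of which can be kept literally.

\paragraph{The It\^o coefficient.} The printed It\^o equation has $-s/2$ in place of $(\kappa^2-r)/2$. These agree precisely when $\kappa=1$, which includes the classical case. Otherwise the printed equation is not the limit. Indeed, take $n=1$, $\Xi=1$ and $h\equiv1$, and let $\rho$ solve $\partial_t\rho=\cL^*\rho$. Then $\mu^d_t=e^{\kappa Z^d_t-rt/2}\rho_t$, whereas the printed equation has solution $e^{\kappa Z_t-(s+\kappa^2)t/2}\rho_t$.

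\paragraph{The unnormalised equation.} The printed statement displays the whole fitness function in place of the linear equation \eqref{eq:CK}, which is \cite[(3.7)]{PW24}. Already for $s=0$ this multiplies $\mu^d_t$ by $\exp(-\frac r2\int_0^t|\Xi^{-1/2}\dot Z^d_v|^2dv)$, making the limit zero for $t>0$. For $s\ne0$, the averaged non-local fitness also contains the term $s\,h(x)^\top\Xi^{-1}\bar h_t$, with $\bar h_t$ the population mean of $h$. Normalisation does not remove this term, and it is absent from \eqref{eq:CK}. Like the proof in \cite{PW24}, ours concerns the linear equation only.

\paragraph{The constant.} The hypothesis in \cite{PW24} is
\[
r-s<\frac2{t\,C_0\,(1+\EQ[|x|^2])\,p\,\lambda_\Xi^2\,r_1r_2},
\]
where $r_1,r_2$ are conjugate exponents, $\lambda_\Xi$ is the least eigenvalue of $\Xi^{1/2}$, and $C_0$ is unspecified. As $r_1r_2\ge4$ and $p\ge\sqrt p$, this hypothesis at $t=T$ with $C_0\ge K/(2\lambda_\Xi^2)$ implies \eqref{eq:small}. Condition \eqref{eq:small} is also independent of $x$ and has better dependence on $p$. The printed statement mentions only the dependence of $C_0$ on $h$, although its proof takes $C_0$ from a moment bound for $\xi$, which involves $g$, $\Sigma$ and $T$. The following example, which is not used in the proofs, shows that $C_0$ cannot depend on $h$ alone.

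\begin{example}\label{ex:sharp}
\textbf{Necessity of a restriction.} Take $m=n=1$, $g=0$, $h(x)=x$, $x^*\equiv0$ and $f$ standard normal. At $(t,x)=(T,0)$, the weight $F$ turns the law of $\xi$ into a multiple of the centred Gaussian measure whose squared Cameron-Martin norm is
\[
\mathcal E(\gamma)=\int_0^T\Big(\frac{\dot\gamma_v^2}\Sigma+\frac{r\gamma_v^2}\Xi\Big)dv+\gamma_T^2,\qquad\gamma_0=0.
\]
Hence $u^y_T(0)=c\,e^{Q(y)}$ with $c>0$, where $Q(y)=\sup_{\gamma\ne0}\big(\int_0^T\gamma_v\dot y_{T-v}\,dv\big)^2/(2\Xi\,\mathcal E(\gamma))$ is a positive definite quadratic form. Suppose that
\[
p\kappa^2>\frac{\pi^2}8\Big(r+\frac{\pi^2\,\Xi}{\Sigma T^2}\Big).
\]
The choice $\gamma_v=\sin(\pi v/T)$ shows that $p\kappa^2Q(y)>\frac12\int\dot y^2$ for the path $y_t=t$. Now $B^{2d}$ has density proportional to $\exp(-\frac12\int\dot y^2)$ on a finite dimensional space containing this path. On that space $Q(y)-Q(y^d)$ is a non-zero quadratic form, where $y^d$ is the interpolation of $y$ on the coarser grid. So there is an open cone on which the inequality persists and this form does not vanish. Integrating along its rays gives
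\[
\E|\mu^{2d}_T(0)-\mu^d_T(0)|^p=c^p\,\E\big|e^{\kappa^2Q(B^{2d})}-e^{\kappa^2Q(B^d)}\big|^p=\infty\qquad\text{for every }d,
\]
and \eqref{eq:Lp} fails. Another choice of $x^*$ only adds affine terms to the exponents and gives the same conclusion. For any $p,\kappa,T,\Xi$, the failure occurs once $r$ is small and $\Sigma$ is large. Since $K=5\sqrt{\Sigma/\Xi}$ here, the right-hand side of \eqref{eq:small} cannot be raised from $1$ to $18$.
\end{example}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:bound}}\label{sec:pfbound}

\begin{proof}
\textbf{Step 1.} We solve the heat equation with source $h\cdot\dot y$. Let $P_a$ be convolution with the density $k_a$ of $\mathcal N(0,a\Sigma)$. Since $\partial_ak_a(z)=k_a(z)(z^\top\Sigma^{-1}z/a-m)/(2a)$ and a $\chi^2_m$ variable has variance $2m$, we have $\int|\partial_ak_a|\le\sqrt m/a$. Also $\int|\nabla k_a|\le C/\sqrt a$. Convolving with $\nabla h$ gives
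\[
|\partial_a\nabla P_ah|\le\frac{\sqrt m\,L_h}a,\qquad|\nabla^2P_ah|\le\frac C{\sqrt a},\qquad|\partial_aP_ah|=|\cD P_ah|\le\frac C{\sqrt a}.
\]
Define
\[
U_t:=\int_0^tP_ah\cdot\dot y_{t-a}\,da=P_th\cdot y_t-\int_0^t\partial_aP_ah\cdot(y_t-y_{t-a})\,da,
\]
where we integrated by parts in $a$. The first expression is Duhamel's formula. It shows that $U$ is $C^2$ in $x$ and piecewise $C^1$ in $t$, with $\partial_tU=\cD U+h\cdot\dot y$ and $U_0=0$. The second expression gives $|U_t(x)|\le C\jx R$ and
\[
|\nabla U_t|\le L_hR\Big(1+\sqrt m\int_0^T\Big(\frac aT\Big)^{1/4}\frac{da}a\Big)\le N:=5\sqrt m\,L_hR.
\]

\noindent\textbf{Step 2.} We add a term that absorbs the growth of $g$. Put $w_t(x)=U_t(x)+N(e^{L_gt}-1)\jx$, so that $w_0=0$ and $|\nabla w_t|\le Ne^{L_gt}$. Since $\cD\jx$ is bounded and $|g(x)|\le|g(0)|+L_g\jx$,
\begin{align}
h\cdot\dot y-\partial_tw+\cD w-g\cdot\nabla w+\tfrac12|\Sigma^{1/2}\nabla w|^2
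&\le CN+Ne^{L_gt}\big(|g|-L_g\jx\big)+\tfrac12|\Sigma|N^2e^{2L_gT}\nonumber\\
&\le CR+\tfrac12K^2R^2=:\nu.\label{eq:super}
\end{align}
Now fix $t$ and $x$, and set
\[
M_v=\exp\Big(\int_0^vh(\xi_a)\cdot\dot y_{t-a}\,da+w_{t-v}(\xi_v)-\nu v\Big),\qquad0\le v\le t.
\]
By It\^o's formula and \eqref{eq:super}, the drift of $M$ is non-positive. As $M$ is positive, it is a supermartingale. Therefore $\EQ[e^{J(y)}]=e^{\nu t}\,\EQ[M_t]\le e^{\nu T+w_t(x)}$. The lemma follows from $w_t(x)\le C\jx R$ and $0\le F\le C$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lip}}\label{sec:pflip}

\begin{proof}
Let $\varepsilon=\|y-y'\|>0$. For real $a,b$ we have $e^a-e^b\le(a-b)e^a\le\varepsilon\,e^{a+(a-b)/\varepsilon}$. Taking $a=J(y)$ and $b=J(y')$ in \eqref{eq:FK} yields
\[
u^y_t(x)-u^{y'}_t(x)\le\varepsilon\,u_t^{\,y+(y-y')/\varepsilon}(x)\le\varepsilon\,\Gamma_x(R+1).
\]
Now exchange $y$ and $y'$.
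\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

\begin{proof}
Write $Y=\kappa Z$ and $Y^d=\kappa Z^d$. Both equations have at most one solution by Lemma \ref{lem:unique}, and $\mu^d=u^{Y^d}$.

\medskip\noindent\textbf{Step 1.} \emph{Almost sure convergence.} Linear interpolation does not increase an $\alpha$-H\"older constant $H$: the function $|B^d_t-B^d_v|-H(t-v)^\alpha$ is convex on each grid cell of $\{v\le t\}$ and non-positive at its corners. Thus $\|B^d\|\le\|B\|$. Almost surely $B^d-B$ tends to zero uniformly with bounded $\frac13$-H\"older constants, so $\|B^d-B\|\to0$. For the drift terms, use $\|\int_0^\cdot b_v\,dv\|\le T\sup|b|$ and the uniform continuity of $h(x^*)$. We obtain
\[
\|Y^d-Y\|\to0,\qquad\|Y^d\|\le R:=\kappa\|B\|+\kappa T\sup_{t\le T}|h(x^*_t)|.
\]
By Lemma \ref{lem:lip}, $\mu^d$ is uniformly Cauchy on compact sets. Its limit $q$ is continuous, and Lemma \ref{lem:bound} gives
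\begin{equation}\label{eq:dom}
0\le\mu^d_t(x),\,q_t(x)\le\Gamma_x(R)\qquad\text{for all }d,\ t\le T,\ x\in\R^m.
\end{equation}

\noindent\textbf{Step 2.} \emph{The limit solves \eqref{eq:ZK}.} It has the required growth by \eqref{eq:dom}. It is adapted, because $\mu^d_t$ depends on $B$ only up to time $t+T/d$ and the filtration is right continuous. Letting $d\to\infty$ in \eqref{eq:robust} shows that $q$ satisfies \eqref{eq:robust} with $y=Y$.

For $\phi\in C^2_c$ and $z\in\R^n$, put $\Phi(t,z)=(q_t,e^{h\cdot(z-Y_t)}\phi)$. By \eqref{eq:robust} with test function $e^{h\cdot z}\phi$, the adapted field $\Phi$ is $C^{1,2}$, and $(\partial_t\Phi)(t,Y_t)=(q_t,\cA\phi)$. It\^o's formula for $\Phi(t,Y_t)=(q_t,\phi)$ now reads
\[
d(q_t,\phi)=(q_t,\cA\phi)\,dt+(q_t,h\phi)\cdot dY_t+\tfrac{\kappa^2}2(q_t,|h|^2\phi)\,dt,
\]
which is \eqref{eq:ito}.

\medskip\noindent\textbf{Step 3.} \emph{Convergence in $p$th mean.} The norm $\|B\|$ is an almost surely finite supremum of countably many centred jointly Gaussian variables, each of variance at most $T$. By Theorem \ref{thm:gauss}, $\E\,e^{c\|B\|^2}<\infty$ for $c<1/(2T)$. The logarithm of $\Gamma_x(R)^p$ is a polynomial of degree at most two in $\|B\|$. Its quadratic coefficient is $\frac12pK^2T\kappa^2$, which is less than $1/(2T)$ by \eqref{eq:small}. Hence $\E[\Gamma_x(R)^p]<\infty$, and \eqref{eq:Lp} follows from Step 1 and \eqref{eq:dom} by dominated convergence.
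\end{proof}

\section{Conclusion}

Convexity in the observation path reduces the limit theorem of \cite{PW24} to a single upper bound for a deterministic PDE. The restriction on $r-s$ plays no part in the pathwise convergence. It serves only to make the majorant integrable, and Example \ref{ex:sharp} shows that some such restriction is needed for convergence in mean. We have not treated the normalised non-local equation with $s\ne0$, in which the population mean of $h$ feeds back into the driving path. Lemma \ref{lem:lip} may be a useful starting point for that problem.

\appendix
\section{Technical lemmata}

The two lemmas are standard in kind. We include proofs because the usual statements assume bounded coefficients.

\begin{lemma}\label{lem:FK}
\textbf{Feynman-Kac formula.} For $y\in\cY$, the function $u^y$ in \eqref{eq:FK} is a solution of \eqref{eq:pde}.
\end{lemma}

\begin{proof}
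The potential $V_t=h\cdot\dot y_t-\frac r2|h|^2$ is bounded above, since $r>0$. So $u^y$ is bounded, and it is continuous by dominated convergence. For each path of $W$, the process $\xi-\Sigma^{1/2}W$ solves an ODE. By Liouville's formula, $x\mapsto\xi_t$ is therefore a diffeomorphism with Jacobian $\exp(-\int_0^t\nabla\cdot g(\xi_v)\,dv)$. The reversed path $X_v=\xi_{t-v}$ solves the signal equation driven by the Brownian motion $W_{t-v}-W_t$. Changing variables from $x$ to $X_0=\xi_t$ gives
\[
(u^y_t,\phi)=\int f(z)\,\EQ\Big[\phi(X^z_t)\,e^{\int_0^tV_v(X^z_v)\,dv}\Big]dz
\]
for bounded compactly supported $\phi$, where $X^z$ is the signal started at $z$. For $\phi\in C^2_c$, It\^o's formula inside the expectation has bounded integrands and yields $(u^y_t,\phi)=(f,\phi)+\int_0^t(u^y_v,\cA\phi+(h\cdot\dot y_v)\phi)\,dv$.
\end{proof}

\begin{lemma}\label{lem:unique}
\textbf{Robust form and uniqueness.} Every solution of \eqref{eq:pde} satisfies \eqref{eq:robust}. Every solution of \eqref{eq:ZK} almost surely satisfies \eqref{eq:robust} with $y=Y:=\kappa Z$. For continuous $y$, equation \eqref{eq:robust} has at most one solution.
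\end{lemma}

\begin{proof}
Let $q$ solve \eqref{eq:ito}, and put $D_k=h_k+\partial_{z_k}$. If $\phi_z$ is a polynomial in $z\in\R^n$ with coefficients in $C^2_c$, It\^o's product rule gives
\[
d(q_t,\phi_{Y_t})=\Big[(q_t,\cA\phi_z)\,dt+\sum_k(q_t,D_k\phi_z)\,dY^k_t+\frac{\kappa^2}2\sum_k(q_t,D_k^2\phi_z)\,dt\Big]_{z=Y_t}.
\]
Apply this to the Taylor polynomials of $\phi_z=e^{-h\cdot z}\phi$. All integrands converge uniformly in $t$ almost surely, so the formula holds for $\phi_z$ itself. As $D_k\phi_z=0$, it reduces to \eqref{eq:robust}. By separability, one null set serves for all $\phi$. The argument for \eqref{eq:pde} is the same without the last sum.

Now let $u$ be the difference of two solutions of \eqref{eq:robust}, and let $\chi\in C_c^\infty$. The operator $e^{h\cdot y_t}\cA e^{-h\cdot y_t}-\cD$ has order one and continuous coefficients. Hence $\chi e^{-h\cdot y}u$ solves the heat equation for $\cD$ with zero initial value and a source in $L^2(0,T;H^{-1})$. By the Fourier transform it lies in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, which justifies the following energy estimate.

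Choose $L$ with $|g(x)|\le L\jx$, and put
\[
\lambda_t=\lambda e^{2Lt},\qquad\Theta_t=h\cdot y_t+\lambda_t\jx,\qquad\zeta=\chi e^{-\Theta}.
\]
Take $\lambda$ so large that $|\nabla\Theta_t|\le2\lambda_t$ and $\jx e^{-\Theta}u\in L^2([0,T]\times\R^m)$. Test the equation for $e^{-h\cdot y}u$ against $\chi^2e^{-2\lambda_t\jx}e^{-h\cdot y}u$. Integrating by parts and dropping the non-positive terms $-|\Sigma^{1/2}\nabla(\zeta u)|^2$ and $-r|h|^2\zeta^2u^2$, we get
\[
\frac d{dt}\int\zeta^2u^2\,dx\le\int\Big(|\Sigma^{1/2}\nabla\zeta|^2+g\cdot\nabla(\zeta^2)-\big(\nabla\cdot g+4L\lambda_t\jx\big)\zeta^2\Big)u^2\,dx.
\]
Integrate in time and let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$, using dominated convergence. Since $-2g\cdot\nabla\Theta_t\le4L\lambda_t\jx$, the integrable function $I(t)=\int e^{-2\Theta_t}u_t^2\,dx$ satisfies
\[
I(t)\le\big(4|\Sigma|\lambda_T^2+mL_g\big)\int_0^tI(v)\,dv.
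\]
Gronwall's lemma gives $u=0$.
\end{proof}

\begin{theorem}\label{thm:gauss}
\textbf{Gaussian integrability} (Fernique, Landau-Shepp, Marcus-Shepp; see \cite[Corollary 3.2]{LT91}). Let $(G_j)$ be a countable centred Gaussian family with variances at most $\sigma^2$ and $\sup_j|G_j|<\infty$ almost surely. Then $\E\exp(c\sup_jG_j^2)<\infty$ for every $c<1/(2\sigma^2)$.
\end{theorem}

\end{document}
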